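# Reconstructing Phylogenetic Trees with Indistinguishable Edges: Optimal Depth Dependence in Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

An adaptive fast converging algorithm recovers the long edges of a phylogenetic tree and contracts the edges which the data cannot support. The sequence length it needs is exponential in the depth of the tree. Gronau, Moran and Snir asked how small the constant in this exponent can be for a quadratic-time algorithm. We answer their question.

Suppose that a known non-decreasing function $\alpha$ bounds the error of each distance estimate. We give an algorithm, running in $O(n^2)$ time and linear work space on $n$ taxa, which never returns a false edge. It returns every edge of weight greater than $\varepsilon$ whenever $4\alpha(2\,depth(T)+4\varepsilon)\le\varepsilon$. No algorithm which avoids false edges can improve either the coefficient 2 or the leading factor 4.

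In the Cavender-Farris-Neyman model, the algorithm needs sequences of length $O(e^{8H}\ln(n)/\varepsilon^2)$ for trees of depth at most $H$, where $H\ge1$, $\varepsilon\le1/2$ and $n\ge6$. In this range we prove a matching worst-case lower bound for all reconstruction methods. The earlier worst-case guarantees had $e^{48H}$ in quadratic time and $e^{16H}$ in polynomial time. We also prove a guarantee for individual edges, and give a quadratic-time forest version.

## 1 Introduction.

The evolutionary history of a set of species (taxa) is modeled by an edge-weighted tree whose leaves are the taxa. Distance-based methods estimate the leaf-to-leaf distances from aligned sequences, and use the estimates to recover the splits defined by the edges. An edge may escape detection because it is very short. It may also be so far from the leaves that the relevant distances are poorly estimated. A reliable method should contract such *indistinguishable* edges and still report the rest of the tree.

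Gronau, Moran and Snir [7] formalized this goal as *adaptive fast convergence*: all edges of weight greater than $\varepsilon$ should be recovered, with high probability, from sequences of length $e^{O(depth(T))}\ln(n)/\varepsilon^2$. The constant hidden in the exponent is governed by the *range* of the algorithm, that is, the largest distance which it needs to know to within $O(\varepsilon)$. In the Cavender-Farris-Neyman (CFN) model, range $r$ costs a factor of $e^{4r}$ in sequence length. Halving the range therefore takes the square root of this factor.

The concluding section of [7] asks for the smallest dependence on depth attainable in $O(n^2)$ time. We show that the answer is range $2\,depth(T)$, up to an additive $O(\varepsilon)$, and that more running time does not help.

### 1.1 Background and Related Work.

Erdős, Steel, Székely and Warnow [6] showed that the required sequence length depends on the depth of the tree rather than its diameter. Their algorithm, like the faster ones in [3, 11], comes with a guarantee only when all edges are sufficiently long. Mossel [9] and Daskalakis et al. [4] reconstruct forests when parts of the tree are too deep. Shorter sequences suffice when all weights lie below a critical constant (see, e.g., [8]); we make no such assumption.

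Two works are closest to ours. Both allow arbitrarily short edges and return no false ones.

The main result of [7] (Theorem 7.10) is an $O(n^2)$ algorithm which recovers all edges heavier than $\varepsilon$ if
$$\alpha^{+2}(12\,depth(T)+4\varepsilon)\le\varepsilon/2 .\tag{1}$$
Here $\alpha$ is the noise function and $\alpha^{+2}(r)=\alpha(r)+\alpha(r+\alpha(r))\ge2\alpha(r)$. Theorem 5.10 of [7] has a smaller coefficient of the depth. However, it also depends on $diam(T,\varepsilon)$, the largest weight of a path whose edges all weigh at most $\varepsilon$.

Daskalakis, Mossel and Roch [5] give a polynomial-time forest algorithm. It returns a single tree when the range is about $2\Delta_c$ ([5], Corollary 1). The *chord depth* $\Delta_c$ is the maximum, over all edges, of the length of the shortest leaf-to-leaf path through the edge. It satisfies $depth(T)\le\Delta_c\le2\,depth(T)$, and the upper bound is approached by complete binary trees with equal weights. They also show that their parameters are essentially optimal. This is consistent with our results, since $\Delta_c$ can be close to $depth(T)$.

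The table compares the guarantees, omitting additive $O(\varepsilon)$ terms in the range.

| | Range | Time | CFN factor at depth $H$ |
|---|---|---|---|
| [7], basic | $4\,depth(T)+2\,diam(T,\varepsilon)$ | $O(n^2)$ | $e^{16H+8\,diam(T,\varepsilon)}$ |
| [7], revised | $12\,depth(T)$ | $O(n^2)$ | $e^{48H}$ |
| [5] | $2\Delta_c$, up to $4\,depth(T)$ | polynomial | $e^{16H}$ |
| This paper | $2\,depth(T)$, optimal | $O(n^2)$ | $e^{8H}$, optimal |

### 1.2 Our Results.

Our algorithm has the same input as that of [7]: a dissimilarity matrix and a function $\alpha$ bounding its errors. It is deterministic, uses $O(n^2)$ time and $O(n)$ work space, and always returns a contraction of the true tree. We prove the following.

1. **Optimal constants** (Theorems 4.10 and 5.1). All edges heavier than $\varepsilon$ are recovered if
$$4\alpha(2\,depth(T)+4\varepsilon)\le\varepsilon .\tag{2}$$
Condition (1) implies (2). For algorithms which return no false edges, neither the coefficient 2 nor the leading factor 4 can be reduced.

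2. **Optimal sequence length** (Theorems 6.1 and 6.2). Let $n\ge6$, $H\ge1$ and $0<\varepsilon\le1/2$. In the CFN model, the worst-case length needed to recover all edges heavier than $\varepsilon$ in trees of depth at most $H$ is $\Theta(e^{8H}\ln(n)/\varepsilon^2)$. The lower bound holds for all methods, distance-based or not.

3. **Individual edges** (Theorem 4.10). If (2) holds for some $\varepsilon$, however large, then each edge has its own threshold, determined by the depth of the vertices near it. A deep region can thus hide short edges only in its own neighborhood.

4. **Forests** (Theorem 7.1). With no assumption on $depth(T)$, one $O(n^2)$ run gives the guarantees of items 1 and 3 for every single-linkage cluster, each in terms of its own induced tree. This provides the quadratic-time forest algorithm also suggested in [7].

The algorithm merges clusters in single-linkage order, because such clusters are hardly deeper than the whole tree (Lemma 4.2). Each merge records at most three pairs of taxa. A second phase uses these $O(n)$ pairs to certify splits. Its test needs accurate values for the short distances in a quartet, and only lower bounds for the long ones.

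Several ingredients have predecessors. Merging subtrees in spanning-tree order appears in [8]. Four-point tests with error margins appear in [4, 7]. Locating a taxon by its projection on a short path is used in [5], and nearby representatives of directions are used in [7].

Section 2 fixes notation. Section 3 describes the algorithm and shows that it returns no false edges. Section 4 bounds the weights of the contracted edges, and Section 5 shows that the bound is tight. Section 6 treats sequence length, and Section 7 treats forests. Section 8 lists open questions. The appendix derives the CFN noise function.

## 2 Definitions and Notations.

**Trees:** $T$ is a tree whose leaf set is a set $S$ of $n\ge4$ taxa. Internal vertices have degree at least three, and each edge $e$ has a weight $w(e)>0$. The path metric on the vertices is denoted by $d$. For a set $X$ of vertices, $[X]$ is the smallest subtree containing $X$; in particular, $[u,v]$ is the path from $u$ to $v$. For $C\subseteq S$, the induced phylogeny $T(C)$ is obtained from $[C]$ by suppressing vertices of degree two.

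**Splits and contractions:** Deleting an edge partitions $S$ into a *split* $A|B$. A set of taxa *crosses* the edge if it meets both $A$ and $B$. A tree on $S$ is a *contraction* of $T$ if all its splits are splits of $T$. It is an *$\varepsilon$-contraction* if it also contains the split of every edge of $T$ heavier than $\varepsilon$.

**Depth:** The *branches* at a vertex $v$ are the components of $T-v$. Let $\delta(v)$ be the least number such that every branch at $v$ contains a taxon within distance $\delta(v)$ of $v$. As in [7], $depth(T)$ is the maximum of $\delta(v)$ over all vertices. Our upper bounds use only
$$\Delta=\max\{\delta(v): v\text{ is internal}\}\le depth(T).$$

**Noise:** The input is a symmetric matrix $\widehat D=\{\hat d(i,j)\}$ with entries in $[0,\infty]$, and a non-decreasing function $\alpha:[0,\infty)\to[0,\infty]$. We set $\alpha(t)=\alpha(0)$ for $t<0$, and $\alpha(\infty)=\infty$. Following [7], we assume that $\widehat D$ is *$\alpha$-close* to $d$:
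$$|d(i,j)-\hat d(i,j)|\le\alpha(\min\{d(i,j),\hat d(i,j)\})\qquad\text{for all } i,j\in S.\tag{3}$$
Arithmetic operations and evaluations of $\alpha$ take unit time.

For each pair of taxa put $U=\hat d+\alpha(\hat d)$ and $L=\max\{0,\hat d-\alpha(\hat d)\}$, with $L=0$ if $\hat d=\infty$. By (3), $L\le d\le U$. Moreover, for finite $\eta\ge0$,
$$\alpha(d+\eta)\le\eta\quad\Longrightarrow\quad d-2\eta\le L\le U\le d+2\eta ,\tag{4}$$
because the hypothesis gives $|\hat d-d|\le\eta$ and hence $\alpha(\hat d)\le\eta$.

Finally, $far(i,j;t)$ denotes the condition $\hat d(i,j)>t+\alpha(t)$. It implies $d(i,j)>t$, since $d\le t$ gives $\hat d\le d+\alpha(d)\le t+\alpha(t)$. This condition is informative even when $\hat d(i,j)$ is too large to be accurate.

## 3 The Merging Algorithm.

The algorithm maintains a partition of $S$ into *clusters*. For each cluster $C$ it holds a *draft* $R(C)$, which is a binary tree on $C$ and may contain false edges. The draft of a singleton is a single vertex. Ties are broken arbitrarily throughout.

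**Procedure *Merge_Reconstruct*$(\widehat D,\alpha)$:**

1. Start with $n$ singleton clusters.
2. While more than one cluster remains:
   - Select taxa $a\in C_1$ and $b\in C_2$, in different clusters, minimizing $\hat d(a,b)$.
   - Let $u_1\leftarrow$ *Find_Port*$(C_1,a,b)$ and $u_2\leftarrow$ *Find_Port*$(C_2,b,a)$.
   - Replace $C_1,C_2$ by $C_1\cup C_2$. Form its draft by joining $R(C_1)$ and $R(C_2)$ with the edge $(u_1,u_2)$.
3. Return *Certify*$(R(S))$.

An iteration of step 2 is a *merge*, with *parts* $C_1,C_2$ and *link* $\{a,b\}$. It is *inside* a cluster $C$ if $C_1\cup C_2\subseteq C$.

When $|C_1|\ge2$, *Find_Port* selects a *helper* $a'\in C_1\setminus\{a\}$. When $|C_2|\ge2$, it likewise selects $b'\in C_2\setminus\{b\}$. The *chords* of the merge are $\{a,b\}$ and, when defined, $\{a',b\}$ and $\{a,b'\}$. There are fewer than $3n$ chords in all. Each chord of a merge has one end in each part, so induction on the merges gives the following.

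**Observation 3.1.** *Let $C$ be a cluster and let $X\subseteq S$. Suppose that, for every merge inside $C$ whose parts both meet $X$, we choose a chord of that merge contained in $X$. Then the chosen chords form a connected graph on $C\cap X$.*

The aim of this section is to specify the procedures and prove the next lemma.

**Lemma 3.2.** *Merge_Reconstruct returns a contraction of $T$.*

### 3.1 Testing that two paths are disjoint.

**Procedure *Disjoint*$(\{x,x'\},\{y,y'\})$:**

1. If the four taxa are not distinct, reject.
2. Put $\sigma=U(x,x')+U(y,y')$.
3. Accept if one of the following holds, and otherwise reject:
   - (a) $far(x,y;\sigma/2)$ and $far(x',y';\sigma/2)$;
   - (b) $far(x',y';\sigma-L(x,y))$;
   - (c) $far(x,y;\sigma-L(x',y'))$.

The following lemma holds for any labeling of the taxa within each pair.

**Lemma 3.3.**

1. *If Disjoint accepts, then $[x,x']$ and $[y,y']$ have no common vertex.*
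2. *Suppose that these paths are disjoint, and that the shortest path between them has ends $m\in[x,x']$ and $m'\in[y,y']$. Suppose that $x,x'$ are within distance $\ell$ of $m$, and $y,y'$ are within distance $\ell$ of $m'$. If $\alpha(2\ell+3\eta)\le\eta$ and $d(m,m')>4\eta$, then Disjoint accepts.*

*Proof.* Put $s=d(x,x')+d(y,y')$. Each of (a)–(c) implies $d(x,y)+d(x',y')>\sigma\ge s$. If the paths had a common vertex, the triangle inequality through it would give $d(x,y)+d(x',y')\le s$. This proves 1.

For 2, put $h=d(m,m')$, so that $d(x,y)+d(x',y')=s+2h$. By (4), $\sigma\le s+4\eta\le4\ell+4\eta$. Suppose that (a) fails. By symmetry, we may assume that
$$\hat d(x,y)\le\sigma/2+\alpha(\sigma/2)\le2\ell+3\eta .$$
Then $\alpha(\hat d(x,y))\le\eta$, and so $L(x,y)\ge d(x,y)-2\eta$. Hence $t=\sigma-L(x,y)$ satisfies
$$t\le s+6\eta-d(x,y)=d(x',y')-2h+6\eta .$$
This gives $t<d(x',y')-2\eta$. Since $d(x',y')\le2\ell+h$, it also gives $t<2\ell+2\eta$.

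If (b) failed too, we would have $\hat d(x',y')\le t+\eta\le2\ell+3\eta$. Then (3) would give $d(x',y')\le t+2\eta$, a contradiction. □

Part 2 puts no upper bound on $d(m,m')$, and thus none on the diameter of the quartet.

### 3.2 Finding the point at which a draft is attached.

The quantity $\pi(s)=d(a,s)-d(b,s)$ increases as the projection of $s$ on $[a,b]$ moves towards $b$. The helper is chosen as the taxon closest to $b$ among those which might maximize $\pi$.

Given a pair $\gamma$ of taxa and a set $G$ of chords, form the graph on $S$ whose edges are the chords $\gamma'\in G$ for which *Disjoint*$(\gamma',\gamma)$ accepts. Its components are the *$\gamma$-classes* of $G$. By Lemma 3.3(1),
$$\text{if a $\gamma$-class $K$ has at least two taxa, then } [K]\cap[\gamma]=\emptyset .\tag{5}$$

**Procedure *Find_Port*$(C,a,b)$:**

1. If $C=\{a\}$, return $a$.
2. For $s\in C\setminus\{a\}$, put $\pi^-(s)=L(a,s)-U(b,s)$ and $\pi^+(s)=U(a,s)-L(b,s)$. Call $s$ *eligible* if $\pi^+(s)\ge\max_{s'\in C\setminus\{a\}}\pi^-(s')$.
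3. Let the helper $a'$ be an eligible taxon minimizing $\hat d(b,a')$.
4. Compute the $\{a,b\}$-classes of the chords of the merges inside $C$. Let $K$ be the class of $a'$.
5. Walk from $a$ to $a'$ in $R(C)$. Find the first edge for which all taxa on the side of $a'$ belong to $K$. Subdivide this edge and return the new vertex.

Step 3 is well defined because a maximizer of $\pi^-$ is eligible. Step 5 is well defined because the last edge of the walk qualifies.

### 3.3 Certifying the edges of the draft.

Root $R=R(S)$ at a taxon. For an edge $f$ of $R$, let $A_f$ be the set of taxa below $f$, and let $B_f=S\setminus A_f$. In this phase, classes are taken with respect to the set of all chords.

**Procedure *Certify*$(R)$:**

1. Keep an internal edge $f$ if every merge whose parts both meet $B_f$ has a chord $\gamma$ such that $A_f$ lies in a single $\gamma$-class.
2. Contract all other internal edges and return the resulting tree.

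*Proof of Lemma 3.2.* Let $f$ be an internal edge which is kept. By (5), the chords $\gamma$ found in step 1 satisfy $[\gamma]\cap[A_f]=\emptyset$. In particular, they are contained in $B_f$. By Observation 3.1 they connect $B_f$, so their paths cover $[B_f]$. Thus $[A_f]$ and $[B_f]$ are disjoint subtrees of $T$. Any edge on the path between them has the split $A_f|B_f$. □

### 3.4 Section summary and complexity analysis.

We have shown that the output has no false edges, whatever the size of the noise. We now bound the cost.

Prim's algorithm computes a minimum spanning tree of $\widehat D$ in $O(n^2)$ time and $O(n)$ space. Its edges, in non-decreasing order, are a valid sequence of links. Since there are $O(n)$ chords, the $\gamma$-classes for one pair $\gamma$ are found in $O(n)$ time. Hence each call to *Find_Port* takes $O(n)$ time.

*Certify* replays the merges one at a time. For each merge it computes the classes of at most three chords. A bottom-up scan of $R$ then determines, for all edges $f$, whether $A_f$ lies in a single class and how many taxa of each part lie in $A_f$. This takes $O(n)$ time per merge, and one bit per edge records whether it has failed so far.

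The total is $O(n^2)$ time and $O(n)$ work space. Quadratic time is needed even for exact distances. Indeed, letting two leaves of a star share an initial segment of their edges changes only one pairwise distance.

## 4 Bounding the Weights of Contracted Edges.

Until Theorem 4.10, we fix a finite $\tau\ge0$ satisfying
$$\alpha(2\Delta+15\tau)\le\tau .\tag{6}$$
The *local noise* at an internal vertex $v$ is
$$\tau_v=\alpha(2\delta(v)+15\tau)\le\tau .$$
These quantities serve only the analysis. We first show that links are nearly shortest and that clusters are shallow. The first step of the next proof is a variant of Lemma 5.2 of [7].

**Lemma 4.1.** *Let $C$ be a cluster, $i\in C$ and $j\in S\setminus C$. Let $\{x,y\}$ be the link of a merge which is inside $C$ or has $C$ as a part. Then*
$$d(x,y)\le d(i,j)+2\alpha(d(x,y))\le d(i,j)+2\tau .$$

*Proof.* The pairs at distance at most $2\Delta$ form a connected graph on $S$. To see this, root $T$ at an internal vertex. Below each child of an internal vertex $v$ there is a taxon within distance $\delta(v)$ of $v$, and these taxa are pairwise within distance $2\Delta$. By induction, the taxa below $v$ are connected.

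Thus, before each merge, some pair in different clusters has $d\le2\Delta$. It follows that $\hat d(x,y)\le2\Delta+\tau$. Hence $d(x,y)\le2\Delta+2\tau$ and $\alpha(d(x,y))\le\tau$.

When $\{x,y\}$ was selected, $i$ and $j$ were in different clusters, so $\hat d(x,y)\le\hat d(i,j)$. If $d(i,j)\ge d(x,y)$, the claim is trivial. Otherwise both estimates have error at most $\alpha(d(x,y))$, and the claim follows. □

**Lemma 4.2.** *Let $C$ be a cluster and let $v\in[C]$ be an internal vertex of $T$. Every branch at $v$ which meets $C$ contains a taxon of $C$ within distance $\delta(v)+2\tau$ of $v$.*

*Proof.* Take a taxon $x^*$ in the branch with $d(v,x^*)\le\delta(v)$. We may assume that $x^*\notin C$. Since $v\in[C]$, the cluster also has a taxon outside the branch. The links inside $C$ connect $C$, so one of them, $\{x,y\}$, has $x$ in the branch and $y$ outside it. Lemma 4.1 gives $d(x,y)\le d(x^*,y)+2\tau$. Subtracting $d(v,y)$ gives $d(v,x)\le\delta(v)+2\tau$. □

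The next lemma shows that the helper nearly locates the point where $b$ attaches to the other part. The symmetric statement holds for $C_2$.

**Lemma 4.3.** *Consider a merge with $|C_1|\ge2$. Let $p$ be the vertex of $[C_1]$ nearest to $b$, and let $p'$ be the median of $a,a',b$ in $T$. Then $p$ is internal, $p'$ lies on both $[p,a]$ and $[p,a']$, and*
$$d(p,b)\le\delta(p)+2\tau,\qquad d(p,a),\,d(p,a')\le\delta(p)+4\tau,\qquad d(p,p')\le4\tau_p .$$

*Proof.* At least two branches at $p$ meet $C_1$, and the branch containing $b$ does not. So $p$ is internal. All paths from $b$ to $C_1$ pass through $p$, which gives the location of $p'$. Write $\delta=\delta(p)$.

Choose a taxon $b^*$ in the branch of $b$ with $d(p,b^*)\le\delta$. Lemma 4.1 gives $d(a,b)\le d(a,b^*)+2\tau$, so $d(p,b)\le\delta+2\tau$.

By Lemma 4.2, there is $s\in C_1$ outside the branch of $a$ with $d(p,s)\le\delta+2\tau$. Lemma 4.1 gives $d(a,b)\le d(s,b)+2\tau$, so $d(p,a)\le\delta+4\tau$.

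Every taxon of $C_1$ projects on $[a,b]$ into $[a,p]$, and $s$ projects to $p$. Therefore $s$ maximizes $\pi$ over $C_1$, and $\pi(s)-\pi(a')=2d(p,p')$. Since $\pi^-\le\pi\le\pi^+$, the taxon $s$ is eligible. Consequently,
$$\hat d(b,a')\le\hat d(b,s)\le d(b,s)+\tau\le2\delta+5\tau .$$
By (3), $d(b,a')\le d(b,s)+2\tau$, so $d(p,a')\le\delta+4\tau$.

All distances among $a,a',b,s$ are now known to be at most $2\delta+8\tau$. Hence (4) applies to them with $\eta=\tau_p$. As $a'$ is eligible,
$$\pi(a')+4\tau_p\ge\pi^+(a')\ge\pi^-(s)\ge\pi(s)-4\tau_p .$$
Thus $d(p,p')\le4\tau_p$. □

We now define the edges which the algorithm is guaranteed to recover. Let $h_e(v)$ be the distance from a vertex $v$ to the *farther* endpoint of an edge $e$.

**Definition 4.4 (Safe edge).** *An internal edge $e$ is* safe *if every internal vertex $v$ satisfies $w(e)>4\tau_v$ or $h_e(v)>8\tau_v$.*

For any vertex $m$, we have $h_e(m)\ge w(e)$ and $h_e(m)\ge h_e(v)-d(m,v)$. So for a safe edge $e$ and an internal vertex $v$,
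$$d(m,v)\le4\tau_v\quad\Longrightarrow\quad h_e(m)>4\tau_v .\tag{7}$$

Fix a safe edge $e$ with split $A|B$. Let $T_A$ be the component of $T-e$ containing $A$, and let $o$ be the endpoint of $e$ outside $T_A$. The statements below also hold with $A$ and $B$ exchanged. The first is a local form of the disjointness properties of forests in [5, 9].

**Lemma 4.5.** *At most one part of a merge crosses $e$.*

*Proof.* Suppose that both parts do. Then there are links $\{x,y\}$ inside $C_1$ and $\{x',y'\}$ inside $C_2$, with $x,x'\in A$ and $y,y'\in B$. By Lemma 4.2, each part has a taxon within distance $\delta(o)+2\tau$ of $o$. Comparing with this pair of taxa, Lemma 4.1 shows that both links have length at most $2\delta(o)+6\tau$. Applying Lemma 4.1 again,
$$d(x,y)\le d(x,x')+2\tau_o,\qquad d(x',y')\le d(y,y')+2\tau_o .$$
However, $d(x,y)+d(x',y')\ge d(x,x')+d(y,y')+2w(e)$. Thus $h_e(o)=w(e)\le2\tau_o$, contradicting (7). □

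**Definition 4.6 (Tame pair).** *Let $x,x'$ be distinct taxa on the same side of $e$, and let $m$ be the vertex of $[x,x']$ nearest to $e$. The pair is* tame *if, for some internal vertex $v$,*
$$d(m,x),\,d(m,x')\le\delta(v)+6\tau\qquad\text{and}\qquad h_e(m)>4\tau_v .$$

**Lemma 4.7.** *Disjoint accepts any two tame pairs on opposite sides of $e$.*

*Proof.* Let $m,v$ and $m',v'$ be the vertices given by Definition 4.6, named so that $\delta(v)\ge\delta(v')$. Apply Lemma 3.3(2) with $\ell=\delta(v)+6\tau$ and $\eta=\tau_v$. Its hypotheses hold because $2\ell+3\eta\le2\delta(v)+15\tau$ and $d(m,m')\ge h_e(m)>4\eta$. □

The main step is to show that the three chords of a merge suffice, in whichever direction $e$ lies.

**Lemma 4.8.** *If both parts of a merge meet $A$, then one of its chords is a tame pair in $A$. If in addition $C_1$ crosses $e$, this chord can be taken to be $\{a,b\}$ or $\{a',b\}$.*

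*Proof.* We use the notation of Lemma 4.3. Assume first that

$(*)$ $\quad|C_1|\ge2$, $\;p\in T_A$, and $o$ is not in the branch at $p$ containing $b$.

Let $r$ be the vertex of $[\{a,a',b\}]$ nearest to $o$. By $(*)$, $r$ lies on $[p,a]$ or on $[p,a']$. Choose $\gamma=\{a',b\}$ if $r\in[p,a]$, and $\gamma=\{a,b\}$ otherwise. In both cases, the vertex $m$ of $[\gamma]$ nearest to $o$ lies on $[p,p']$.

By Lemma 4.3 and (7),
$$d(p,m)\le4\tau_p<h_e(p)=d(p,o).$$
Hence $m\in T_A$. The path $[\gamma]$ contains $m$ and avoids $o$, so it lies in $T_A$. By Lemma 4.3, both ends of $\gamma$ are within distance $\delta(p)+6\tau$ of $m$. By (7), $h_e(m)>4\tau_p$. So $\gamma$ is a tame pair in $A$.

If $C_1$ crosses $e$, then $C_2\subseteq A$ by Lemma 4.5. Both endpoints of $e$ belong to $[C_1]$, and $b\in A$, so $(*)$ holds. This proves the second assertion. The case in which $C_2$ crosses $e$ is symmetric.

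It remains to treat $C_1\cup C_2\subseteq A$ when neither $(*)$ nor its counterpart for $C_2$ holds. Let $m$ be the vertex of $[a,b]$ nearest to $e$; it is internal. We claim that the branch at $m$ containing $b$ has no taxon of $C_1$. This is clear if $C_1=\{a\}$. Otherwise, the failure of $(*)$ places $m$ strictly between $p$ and $b$, and the claim again follows.

Take a taxon $b^*$ in this branch with $d(m,b^*)\le\delta(m)$. Lemma 4.1 gives $d(a,b)\le d(a,b^*)+2\tau$, so $d(m,b)\le\delta(m)+2\tau$. Symmetrically, $d(m,a)\le\delta(m)+2\tau$. By (7), $\{a,b\}$ is tame, with $v=m$. □

**Lemma 4.9.** *If a cluster $C$ crosses $e$, then $R(C)$ contains the split $(C\cap A)|(C\cap B)$.*

*Proof.* We use induction on the merge which creates $C$. If neither part crosses $e$, the new edge $(u_1,u_2)$ has the required split.

Otherwise, by Lemma 4.5 and symmetry, we may assume that $C_1$ crosses $e$ and $C_2\subseteq A$. By induction, $R(C_1)$ has an edge $f$ with the split $(C_1\cap A)|(C_1\cap B)$. It suffices to show that *Find_Port* subdivides either $f$ or an edge on the $A$-side of $f$. By Lemma 4.8, at least one of $a,a'$ is in $A$. There are three cases.

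- $a,a'\in A$. The entire walk from $a$ to $a'$ is on the $A$-side of $f$.

- $a\in A$ and $a'\in B$. By Lemma 4.8, $\{a,b\}$ is a tame pair in $A$. By Lemma 4.8 for $B$ and Observation 3.1, $C_1\cap B$ is connected by tame chords of merges inside $C_1$. Lemma 4.7 then gives $C_1\cap B\subseteq K$. So the walk stops at $f$ or earlier, as required.

- $a\in B$ and $a'\in A$. The path $[a,b]$ contains $e$, so (5) gives $K\subseteq A$. Every edge of the walk before $f$ has a taxon of $B$ on the side of $a'$, since $R(C_1)$ has no vertex of degree two. So the walk stops at $f$ or later, as required. □

The following theorem collects the results of Sections 3 and 4.

**Theorem 4.10.** *Let $\widehat D$ be $\alpha$-close to the metric of $T$. Merge_Reconstruct runs in $O(n^2)$ time and $O(n)$ work space, and returns a contraction $\widehat T$ of $T$. Furthermore:*

1. *If $\tau$ is finite and satisfies (6), then $\widehat T$ contains every safe edge.*
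2. *If $4\alpha(2\Delta+4\varepsilon)\le\varepsilon$, and in particular if (2) holds, then $\widehat T$ is an $\varepsilon$-contraction of $T$.*

*Proof.* Only 1 and 2 remain to be proved. Let $e$ be safe. By Lemma 4.9, some edge $f$ of $R(S)$ has its split. By Lemma 4.8 and Observation 3.1, $A_f$ is connected by tame chords. By Lemma 4.8, every merge whose parts both meet $B_f$ has a tame chord $\gamma\subseteq B_f$. By Lemma 4.7, $A_f$ lies in a single $\gamma$-class. Hence *Certify* keeps $f$.

For 2, take $\tau=\varepsilon/4$. Then (6) holds and $4\tau_v\le\varepsilon$ for all internal $v$. So every internal edge heavier than $\varepsilon$ is safe. □

## 5 Optimality of the Constants.

Call an algorithm *reliable* if it returns a contraction of the true tree on every $\alpha$-close input. We bound the power of such algorithms by presenting the average of two tree metrics, a standard device (see [1]).

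**Theorem 5.1.** *Let $0<w<H$, and let $\alpha$ satisfy $4\alpha(2H-2w)\ge w$. There are a tree of depth at most $H$, an internal edge of weight $w$ in it, and an $\alpha$-close input on which every reliable algorithm omits that edge.*

*Consequently, let $c_1,c_2,c_3\ge0$ be constants. If a reliable algorithm returns an $\varepsilon$-contraction whenever $c_2\,\alpha(c_1depth(T)+c_3\varepsilon)\le\varepsilon$, then $c_1\ge2$ and $c_2\ge4$.*

*Proof.* Choose an integer $J\ge2$ with $g=(H-w)/J\le w/2$, and put $h=(J-1)g=H-w-g$. Let $F_1,\dots,F_4$ be complete rooted binary trees with edges of weight $g$ and all leaves at distance $h$ from the root. We join them in two ways.

- $T$ has a central edge $(u,v)$ of weight $w$. The roots of $F_1,F_2$ are joined to $u$, and those of $F_3,F_4$ to $v$, by edges of weight $g$.
- $T'$ has one central vertex, joined to all four roots by edges of weight $g+w/4$.

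Both trees have depth at most $H$. At a central vertex, $\delta\le w+g+h=H$. At a root of some $F_i$, $\delta\le2g+w/2+h\le H$. At every other vertex, $\delta\le h+g$, by passing through its sibling.

The two metrics agree within each $F_i$. Between different $F_i$, the distance is $2H-2w$ or $2H-w$ in $T$, and $2H-3w/2$ in $T'$. The average of the two metrics therefore errs by at most $w/4$ for each tree. It errs only on pairs whose true and estimated distances are at least $2H-2w$. So it is $\alpha$-close to both. On this input a reliable algorithm returns a contraction of $T'$, which lacks the split of $(u,v)$.

If $c_2<4$, take $\alpha\equiv w/4$ and $\varepsilon=c_2w/4<w$. This contradicts the claimed guarantee.

If $c_1<2$, take $H=1$ and $\varepsilon=w/2$, with $w$ so small that $c_1+c_3\varepsilon<2-2w$. Let $\alpha$ equal $0$ below $2-2w$, and $w/4$ from there on. This again contradicts the guarantee. □

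## 6 Adaptive Fast Convergence at the Optimal Rate.

In the CFN model, a site assigns a uniform state in $\{\pm1\}$ to a root. The state changes along each edge $e$ independently, with probability $\frac12(1-\exp(-2w(e)))$. The input consists of the leaf states at $k$ independent sites. Put $\eta_k=\sqrt{6\ln(n)/k}$ and
$$\alpha_k(t)=-\tfrac12\ln\left(1-\eta_ke^{2t}\right),$$
with $\alpha_k(t)=\infty$ when $\eta_ke^{2t}\ge1$. With probability greater than $1-1/n$, the usual distance estimates are $\alpha_k$-close to $d$ (Lemma A.1). We run the algorithm on these estimates with $\alpha=\alpha_k$, which requires no knowledge of $T$.

**Theorem 6.1.** *With probability greater than $1-1/n$, the output is a contraction of $T$ with both of the following properties.*

1. *It is an $\varepsilon$-contraction for every $\varepsilon>0$ such that*
$$k\ge24\,e^{8\Delta+17\varepsilon}\,\frac{\ln n}{\varepsilon^2}.$$
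2. *It contains every internal edge $e$ such that*
$$k\ge5\cdot10^4\,\ln(n)\,\max_{v\text{ internal}}\frac{\exp(8\delta(v))}{\min\{1,h_e(v)\}^2}.$$

*Proof.* Assume that the estimates are $\alpha_k$-close to $d$. Under the hypothesis of 1,
$$\eta_ke^{4\Delta+8\varepsilon}\le\tfrac\varepsilon2e^{-\varepsilon/2}\le2e^{-\varepsilon/4}\sinh(\varepsilon/4)=1-e^{-\varepsilon/2}.$$
Hence $4\alpha_k(2\Delta+4\varepsilon)\le\varepsilon$, and Theorem 4.10(2) applies.

For 2, take $\tau=1/30$. For each internal $v$, the hypothesis gives
$$z_v:=\eta_k\exp(4\delta(v)+1)\le\tfrac1{30}\min\{1,h_e(v)\}.$$
Therefore $\tau_v=-\frac12\ln(1-z_v)\le z_v$. Taking $v$ with $\delta(v)=\Delta$ proves (6). Also $8\tau_v<h_e(v)$ for every internal $v$, so $e$ is safe. □

To illustrate part 2, suppose that $w(e)\le1$, and that $\delta(v)\le\delta_0$ for all internal $v$ with $h_e(v)<1$. Then $e$ is recovered from
$$O\left(\left(\exp(8\Delta)+\frac{\exp(8\delta_0)}{w(e)^2}\right)\ln n\right)$$
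sites. The cost of the global depth is added to the cost of the short edge, rather than multiplied by it.

We next show that part 1 is optimal. That an inverse-square dependence on the edge weight is necessary was shown in [10]. The bound below obtains it jointly with the exact exponent and the factor $\ln n$.

**Theorem 6.2.** *Let $n\ge6$ and $0<\varepsilon<H$. Consider any method, possibly randomized, which receives $k$ CFN sites and outputs a tree. Suppose that for every $T$ with $n$ taxa and $depth(T)\le H$, with probability at least $2/3$, the output contains all edges heavier than $\varepsilon$. Then*
$$k\ge\frac{(1-e^{-4H})^2\,e^{8H}\,\ln(n-2)}{6\,(e^{4\varepsilon}-1)^2}.$$

*Proof.* Put $N=n-2$ and name the taxa $z,x,y_1,\dots,y_N$. Fix $\varepsilon<w<\ell<H$. Let $T_0$ be the star with center $c$ in which the edge to $z$ has weight $H-\ell$ and all other edges have weight $\ell$. For $1\le j\le N$, obtain $T_j$ by letting the paths from $c$ to $x$ and to $y_j$ share an initial edge of weight $w$, keeping their lengths equal to $\ell$.

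In $T_j$, every taxon other than $z$ is at distance $H$ from $z$, and every edge lies on such a path. So $depth(T_j)\le H$. The splits separating $\{x,y_j\}$ from the other taxa are pairwise incompatible. The method therefore identifies $j$ with probability at least $2/3$.

Let $P_j$ be the law of one site under $T_j$. Revealing the state of $c$ can only increase the divergence $KL(P_j\|P_0)$. By symmetry, we may condition on this state being $+1$. The states at taxa other than $x,y_j$ are then independent of the states at $x,y_j$, and have the same law in both trees.

Put $\theta=e^{-2\ell}$ and $\kappa=\theta^2(e^{4w}-1)$. The states at $x$ and $y_j$ have mean $\theta$ in both trees. Their product has mean $\theta^2$ in $T_0$ and $\theta^2+\kappa$ in $T_j$. So the states $(s,t)$ have probability $(1+s\theta)(1+t\theta)/4$ in $T_0$, and this value plus $st\kappa/4$ in $T_j$. Bounding $KL$ by the $\chi^2$ divergence gives
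$$KL(P_j\|P_0)\le\sum_{s,t=\pm1}\frac{\kappa^2/4}{(1+s\theta)(1+t\theta)}=\frac{\kappa^2}{(1-\theta^2)^2}.$$

Let $j$ be uniform, and let $I$ be the mutual information between $j$ and the $k$ sites. Then $I\le k\max_jKL(P_j\|P_0)$. Fano's inequality [2] bounds the probability of identifying $j$ by $(I+\ln2)/\ln N$. Since $N\ge4$,
$$\frac{k\kappa^2}{(1-\theta^2)^2}\ge\tfrac23\ln N-\ln2\ge\tfrac16\ln N .$$
Letting $w\to\varepsilon$ and $\ell\to H$ completes the proof. □

For $n\ge6$, $H\ge1$ and $0<\varepsilon\le1/2$, the two theorems determine the worst-case sequence length as $\Theta(e^{8H}\ln(n)/\varepsilon^2)$, with absolute constants. Note that the lower bound allows the output to contain false edges.

## 7 Reconstructing Forests when the Tree Is Too Deep.

If no $\tau$ satisfies (6), Theorem 4.10 promises no edges. Some clusters may still be shallow enough to reconstruct. We replace *Certify* by a procedure which treats all clusters at once, by recording how long each edge of the draft remains certified.

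Number the merges $1,\dots,n-1$. Every edge $f$ of $R=R(S)$ is a piece of the edge created by some merge; let $\beta(f)$ be the number of that merge. For a taxon $x$, let $join(f,x)$ be the largest value of $\beta$ on the minimal path of $R$ containing $f$ and $x$.

The edges with $\beta\le t$ form subdivisions of the drafts present after merge $t$. Hence, for $t\ge\beta(f)$, the set
$$C_t(f)=\{x: join(f,x)\le t\}$$
is the cluster whose draft contains $f$ at that time.

For a chord $\gamma$, let $break(f,\gamma)$ be the least $t\ge\beta(f)$ for which $A_f\cap C_t(f)$ meets two $\gamma$-classes of the set of all chords. If merge $i$ has link $\{a,b\}$ and both its parts meet $B_f$, it assigns to $f$ the *deadline*
$$\max\Big\{\,i,\ join(f,a),\ \max_{\gamma\text{ a chord of merge }i}break(f,\gamma)\Big\}.$$
Let $end(f)$ be the least deadline assigned to $f$. Minima over empty sets are $\infty$.

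For the cluster $C$ created by merge $t$, we define $\widehat T(C)$ as follows. Keep each internal edge of $R(C)$ which has a piece $f$ with $end(f)>t$, and contract the other internal edges.

**Theorem 7.1.** *Let $\widehat D$ be $\alpha$-close to the metric of $T$. The tree $R$ and the labels $\beta$ and $end$ can be computed in $O(n^2)$ time and $O(n)$ work space. For every cluster $C$ with $|C|\ge4$, the tree $\widehat T(C)$ is a contraction of $T(C)$. It satisfies assertions 1 and 2 of Theorem 4.10, with all weights and depths measured in $T(C)$.*

*Proof.* For a fixed taxon $a$, one traversal gives $join(f,a)$ for all $f$. For a fixed chord $\gamma$ and a $\gamma$-class $K$, put
$$\mu_f(K)=\min\{join(f,x):x\in K\cap A_f\}.$$
Then $break(f,\gamma)$ is the second smallest of these values over the classes, counting ties. If $f_1,f_2$ are the edges directly below $f$, then
$$\mu_f(K)=\max\{\beta(f),\min\{\mu_{f_1}(K),\mu_{f_2}(K)\}\}.$$
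So a bottom-up scan need only keep two classes of smallest value at each edge. Each merge is thus processed in $O(n)$ time and space.

Let $C$ be created by merge $t$, and let $f$ be a piece of an internal edge of $R(C)$, so that $C=C_t(f)$. Merge $i$, with link $\{a,b\}$, is inside $C$ exactly when $\max\{i,join(f,a)\}\le t$. Therefore $end(f)>t$ is equivalent to the following condition:

> Every merge inside $C$ whose parts both meet $B_f$ has a chord $\gamma$ such that $A_f\cap C$ lies in a single $\gamma$-class.

By (5) and Observation 3.1, this condition makes $[A_f\cap C]$ and $[B_f\cap C]$ disjoint, as in the proof of Lemma 3.2. So $\widehat T(C)$ is a contraction of $T(C)$.

The merges inside $C$, with their calls to *Find_Port*, are a valid execution of steps 1 and 2 on the submatrix indexed by $C$. Hence Lemmas 4.7–4.9 apply to $T(C)$. As in Theorem 4.10, they show that each safe edge of $T(C)$ appears in $R(C)$ and satisfies the condition. The chords of other merges can only enlarge the classes. This proves assertion 1, and assertion 2 follows from it as before. □

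For comparison with [5], call $\widehat D$ a *$(\tau,M)$-distortion* of $d$ if $|d-\hat d|<\tau$ whenever $\min\{d,\hat d\}<M+\tau$.

**Corollary 7.2.** *Suppose we are given a $(\tau,M)$-distortion, the values $\tau$ and $M$, and a number $m>0$ with $2m+16\tau\le M$. In $O(n^2)$ total time one can compute a $4\tau$-contraction of $T(C)$ for every component $C$ of the graph of pairs with $\hat d<m$.*

*Proof.* Let $\alpha$ equal $\tau$ below $M+\tau$, and $\infty$ from there on. Each component $C$ is a cluster, and we may assume $|C|\ge4$. The links inside $C$ have true length less than $m+\tau$. Every edge of $T(C)$ is crossed by one of them, so $T(C)$ has $\Delta<m+\tau$. Then $2\Delta+15\tau<M+\tau$, so (6) holds for $T(C)$. Every internal edge heavier than $4\tau$ is safe, and Theorem 7.1 applies. □

Theorem 1 of [5] uses the same leaf sets and the same threshold $4\tau$, under the condition $2m+3\tau<M$. Corollary 7.2 obtains quadratic time at the cost of a larger additive multiple of $\tau$.

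## 8 Conclusion and Discussion.

Reliable reconstruction needs accurate distances up to twice the depth of the tree, and a quadratic-time algorithm can work with this range. In the CFN model, for $H\ge1$ and $\varepsilon\le1/2$, the same algorithm attains the worst-case sequence length of the best possible method up to a constant factor.

Some questions remain. The upper bound evaluates the noise function at $2H+4\varepsilon$, and the lower bound at $2H-2\varepsilon$. We have not determined the best additive term, nor the best constant factor in the sequence length. The trees in Theorem 6.2 have long pendant edges and a vertex of high degree, so that theorem does not rule out better bounds for restricted families. Finally, safety is only a sufficient condition for recovering an edge. We do not know whether one can efficiently find exactly the splits shared by all trees consistent with a given input.

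## References

[1] K. Atteson. The performance of neighbor-joining methods of phylogenetic reconstruction. *Algorithmica*, 25:251–278, 1999.

[2] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[3] M. Csűrös. Fast recovery of evolutionary trees with thousands of nodes. *Journal of Computational Biology*, 9(2):277–297, 2002.

[4] C. Daskalakis, C. Hill, A. Jaffe, R. Mihaescu, E. Mossel, and S. Rao. Maximal accurate forests from distance matrices. In *RECOMB*, pages 281–295, 2006.

[5] C. Daskalakis, E. Mossel, and S. Roch. Phylogenies without branch bounds: Contracting the short, pruning the deep. *SIAM Journal on Discrete Mathematics*, 25(2):872–893, 2011. Numbering follows arXiv:0801.4190.

[6] P. Erdős, M. Steel, L. Székely, and T. Warnow. A few logs suffice to build (almost) all trees (I). *Random Structures & Algorithms*, 14:153–184, 1999.

[7] I. Gronau, S. Moran, and S. Snir. Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges. *Random Structures & Algorithms*, 40(3):350–384, 2012. Numbering follows the manuscript of February 4, 2011.

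[8] R. Mihaescu, C. Hill, and S. Rao. Fast phylogeny reconstruction through learning of ancestral sequences. arXiv:0812.1587, 2008.

[9] E. Mossel. Distorted metrics on trees and phylogenetic forests. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 4:108–116, 2007.

[10] M. Steel and L. Székely. Inverting random functions II: Explicit bounds for discrete maximum likelihood estimation, with applications. *SIAM Journal on Discrete Mathematics*, 15(4):562–575, 2002.

[11] Q. Zhang, S. Rao, and T. Warnow. Constrained incremental tree building: New absolute fast converging phylogeny estimation methods with improved scalability and accuracy. *Algorithms for Molecular Biology*, 14, 2019.

## Appendix

### A The Noise Function of the CFN Model.

The product of the states at taxa $i$ and $j$ has mean $\theta_{ij}=e^{-2d(i,j)}$. Let $\hat\theta_{ij}$ be its average over the $k$ sites. The distance estimate is $\hat d(i,j)=-\frac12\ln\hat\theta_{ij}$ if $\hat\theta_{ij}>0$, and $\infty$ otherwise. The next lemma is Theorem A.4 of [7]. We include a short proof for completeness.

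**Lemma A.1.** *With probability greater than $1-1/n$, the matrix $\widehat D$ is $\alpha_k$-close to $d$.*

*Proof.* By Hoeffding's inequality,
$$\Pr\left(|\hat\theta_{ij}-\theta_{ij}|>\eta_k\right)\le2\exp(-k\eta_k^2/2)=2n^{-3}.$$
So with probability greater than $1-1/n$, all pairs satisfy $|\hat\theta-\theta|\le\eta_k$. Assume this, and fix a pair.

If $\hat\theta\le0$, then $\theta\le\eta_k$. Hence $\alpha_k(d)=\infty$, and (3) holds. Otherwise put $t=\min\{d,\hat d\}$, so that $\max\{\theta,\hat\theta\}=e^{-2t}$. Then
$$e^{-2|d-\hat d|}=\frac{\min\{\theta,\hat\theta\}}{\max\{\theta,\hat\theta\}}\ge1-\eta_ke^{2t},$$
which gives $|d-\hat d|\le\alpha_k(t)$. □
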